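\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\LPS}{\mathrm{LPS}}
\newcommand{\km}{k_{\min}}

\begin{document}

\begin{center}
\LARGE Stability of Heterogeneous Redundancy Systems\\ beyond Processor Sharing
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{2ex}

\begin{abstract}
We study $K$ heterogeneous servers with Poisson arrivals, where each job places a copy at every compatible server and leaves when the first copy is finished. For processor sharing (PS) and identical copies with a light-tailed, atomless size distribution, Anton, Ayesta, Jonckheere and Verloop found the stability threshold of each server. We extend their theorem to other scheduling disciplines. The copies of a job have unit mean sizes and an otherwise arbitrary joint distribution.

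Our first result is that their condition remains sufficient under every non-idling discipline in which a long queue gives a vanishing share of its capacity to recent arrivals. This class contains FCFS, round robin, discriminatory PS and limited processor sharing (LPS), and PS with identical copies is its worst case. Our second result concerns LPS, where each server $s$ serves its $k_s<\infty$ oldest copies. An explicit variational formula gives the threshold of each server within a factor $1-\varepsilon$, provided that $\varepsilon=(1+\sqrt{2\log K})/\sqrt{\min_s k_s}<1$. This bound is uniform over compatibility structures, capacities and size distributions, and its order is optimal. For identical copies, the formula returns the PS threshold when the limits $k_s$ are proportional to the capacities. With other limits, LPS can remain more stable than PS however large the limits are, in some systems by a factor arbitrarily close to the number of copies.
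\end{abstract}

\noindent\textit{Key words:} redundancy; stochastic stability; scheduling; limited processor sharing.

\section{Introduction}

Sending copies of a job to several servers is a common way to reduce latency in data centers \cite{DB}. The job profits from whichever server responds first, but the work spent on the cancelled copies is lost. How much is lost depends on the order in which the servers process their copies. The scheduling discipline therefore affects even the stability region.

Anton, Ayesta, Jonckheere and Verloop \cite{AAJV} determined this region for heterogeneous servers and an arbitrary compatibility structure, under three assumptions. Every server runs processor sharing (PS), the copies of a job are identical, and the size distribution is light-tailed and has no atoms. Their threshold is computed by repeatedly removing the least-loaded servers. They left other disciplines open.

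We ask how much of this theorem depends on PS. One discipline deserves particular attention. A real time-sharing server usually caps the number of requests in service and queues the others, which is known as limited processor sharing (LPS). One might expect the PS threshold to be accurate once the caps are large. We will see that it is always safe, but that its accuracy depends on the ratios between the caps.

Throughout, arrivals are Poisson, jobs are i.i.d., and every copy has mean size one. The copies of a job may be arbitrarily dependent. Our findings are as follows.
\begin{itemize}
\item The condition of \cite{AAJV} is sufficient, server by server, under every non-idling discipline in which a long queue gives a vanishing share to recent arrivals (Theorem~\ref{thm:univ}). This restriction on the discipline cannot be dropped (Proposition~\ref{prop:pos}).
\item If all servers run LPS with finite limits $k_s$, each server has a sharp threshold. An explicit formula gives it within a factor $1-\varepsilon$ when $\varepsilon=(1+\sqrt{2\log K})/\sqrt{\min_sk_s}<1$, where $K$ is the number of servers. An error of this order does occur (Theorem~\ref{thm:lps}).
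\item For identical copies and limits proportional to the capacities, the formula equals the PS threshold. For other limits it can be larger. With at most $d$ identical copies per job, the supremum of the gain of LPS over PS is a factor $d$ (Section~\ref{sec:improve}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:example} works through a two-server example. The main theorems are stated in Section~\ref{sec:stab} and used in Section~\ref{sec:improve} to compare LPS with PS. Section~\ref{sec:proof} derives them from intermediate propositions, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Related work}\label{sec:related}

For i.i.d.\ exponential copies and FCFS, redundancy does not reduce the stability region, whatever the compatibility structure \cite{Gardner,BC}. Gao et al.\ \cite{GIP} study heterogeneous FCFS servers with i.i.d.\ exponential tasks when a job needs several of its tasks to finish. The survey \cite{survey} collects further results and open problems.

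For dependent copies, most results concern the homogeneous redundancy-$d$ model, in which a job picks $d$ out of $K$ equal servers at random. Anton et al.\ \cite{AAJV19} treat identical exponential copies under PS, FCFS and random order of service. Their FCFS threshold is the throughput of a saturated system. Stolyar \cite{Stolyar} characterizes the FCFS threshold, not explicitly, for exchangeable sizes. Raaijmakers et al.\ \cite{RBB} find the stability condition of the PS fluid model for general joint distributions. They also note that, with identical copies, PS is the worst work-conserving discipline in the homogeneous model, because it is no more stable than serving every copy in full. That argument fails for heterogeneous systems, where PS can do much better than serving every copy in full \cite{AAJV}. Gast and Van Houdt \cite{GVH} develop approximations for redundancy under several disciplines, including LPS. We know of no earlier stability threshold for LPS with dependent copies and limits above one. Table~\ref{tab} summarizes.

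\begin{table}[h]
\centering\small
\caption{Stability results for dependent copies.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Discipline & Structure & Copies & Result & \\ \hline
FCFS & homogeneous & exchangeable & implicit threshold & \cite{AAJV19,Stolyar}\\
PS & homogeneous & general & explicit fluid threshold & \cite{RBB}\\
PS & general & identical, light-tailed & explicit threshold & \cite{AAJV}\\ \hline
admissible & general & general & sufficient condition & Theorem~\ref{thm:univ}\\
LPS & general & general & threshold, explicit up to $1-\varepsilon$ & Theorem~\ref{thm:lps}\\ \hline
\end{tabular}
\end{table}

Our description of the LPS threshold by saturated subsystems is a server-by-server version of the saturation rule of Baccelli and Foss \cite{BF}. It uses the constructions of Kiefer and Wolfowitz \cite{KW} and Loynes \cite{Loynes}. The main new step for LPS is the evaluation of these subsystems, which rests on the insensitivity of Erlang-type queues \cite{Zachary}.

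\section{Model description}\label{sec:model}

The set of servers is $S=\{1,\dots,K\}$, and server $s$ has capacity $\mu_s>0$. Jobs arrive at the points $0<a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$. The \emph{mark} of job $j$ consists of its \emph{type}, a nonempty set $c_j\subseteq S$, and of sizes $X_{js}>0$, $s\in c_j$. The job places a copy of size $X_{js}$ at each $s\in c_j$. When one copy has been fully served, the job and all its copies are removed.

Marks are i.i.d.\ and independent of the arrival times. We write $(C,(X_s)_{s\in C})$ for a generic mark and $p_c=\Pp(C=c)$. Our only assumption on the sizes is that $\E[X_s\mid C=c]=1$ for $s\in c$. Copies are \emph{identical} if $X_s=X$ for all $s\in C$. For $s\in U\subseteq S$, let
\[
p_U(s)=\Pp(s\in C\subseteq U).
\]
We use the convention $x/0=\infty$ for $x>0$.

At time $0$ there are finitely many jobs, ordered by age. Let $N(t)$ be the number of jobs in the system and $M_s(t)$ the number of copies at server $s$, both right-continuous. Let $A_h(t)$ be the number of $a_j$ in $(t-h,t]$. For a nonnegative process $Z$ we write
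\[
\av{Z}=\limsup_{T\to\infty}\frac1T\int_0^T\E Z(t)\,dt,
\]
and we identify events with their indicators.

All disciplines are non-idling: a nonempty server works at full capacity. They are also non-anticipating: the system is adapted to a filtration $(\mathcal F_t)$ such that the input after time $t$ is independent of $\mathcal F_t$. Decisions may otherwise depend on types, sizes, the past and the other servers.

\begin{definition}[Admissible discipline]
Let $y_{s,h}(t)$ be the total rate at which server $s$ serves, at time $t$, the jobs counted by $A_h(t)$. A discipline is \emph{admissible} if, for every $s$, every $h>0$ and every initial state,
\[
\lim_{L\to\infty}\av{y_{s,h}\ind\{M_s>L\}}=0 .
\]
\end{definition}

\begin{definition}[Stability]
Server $s$ is \emph{stable} if $\lim_{L\to\infty}\av{M_s>L}=0$ from every initial state. It is \emph{unstable} if $\liminf_{t\to\infty}M_s(t)/t>0$ almost surely from every initial state.
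\end{definition}

This definition applies to a single server while others are overloaded. For the whole system it implies the notion used in \cite{AAJV}.

\begin{lemma}\label{lem:harris}
If all servers are stable, then from every initial state $\av{N=0}>0$ and the system empties almost surely. If moreover the system is a Markov process with a single empty state, it is positive Harris recurrent.
\end{lemma}

\subsection*{Some common disciplines}

Under \emph{LPS with limit $k_s$}, server $s$ divides its capacity equally among its $\min(M_s,k_s)$ oldest copies. Thus $k_s=1$ is FCFS and $k_s=\infty$ is PS. A copy is never served faster than an older one, so $y_{s,h}\le\mu_sA_h/M_s$, which implies admissibility. For discriminatory PS with positive type weights, the same bound holds up to the ratio of the extreme weights.

Round robin with quantum $q>0$, where arrivals join the end of the cycle, is admissible too. Indeed, if $y_{s,h}(t)>0$, then all but at most one of the copies that have been at $s$ since time $t-h$ received a full quantum in $(t-h,t]$. Hence $M_s(t)\le A_h(t)+1+\mu_sh/q$ for $t\geq h$. Different servers may use different disciplines from this list.

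\section{An illustrative example}\label{sec:example}

Consider the $N$-model with capacities $(\mu_1,\mu_2)=(1,2)$, type probabilities $p_{\{2\}}=p_{\{1,2\}}=1/2$, and identical exponential copies. Both servers have $\mu_s/p_S(s)=2$, and the PS threshold of \cite{AAJV} is $2$. Under PS the two copies of a shared job start together. When queues are long, the server with the higher rate per copy finishes essentially all shared jobs, and the work of the other server on them is wasted.

Now give both servers the same large limit $k$, and argue heuristically. With long queues, a copy of size $X$ needs a time $kX$ in service at server 1 and $kX/2$ at server 2. Suppose that shared jobs enter service at server 2 a time $kx$ later than at server 1. Then server 1 finishes those with $X<2x$, and server 2 finishes the others. Those with $X<x$ cost server 2 nothing. The mean work per arriving job, divided by the capacity, is at the two servers
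\[
H_1=\tfrac12\E\min(X,x+X/2)=\tfrac12-\tfrac14e^{-2x},
\]
\[
H_2=\tfrac14+\tfrac12\E\big(\min(X-x,X/2)\big)^+=\tfrac14+\tfrac12e^{-x}-\tfrac14e^{-2x}.
\]
If $H_2>H_1$, server 2 falls further behind and $x$ grows. If $H_2<H_1$, then $x$ shrinks. The lag should thus settle at $x=\log2$, where $H_1=H_2=7/16$. This suggests that the threshold tends to $16/7$ as $k\to\infty$, and not to the PS value $2$. Section~\ref{sec:part} confirms it.

\section{Stability condition}\label{sec:stab}

\subsection{Admissible disciplines}

We first recall the recursion of \cite{AAJV}. Let $S_1=S$. While $S_i\ne\emptyset$, let
\[
CAR_i=\max_{s\in S_i}\frac{\mu_s}{p_{S_i}(s)},
\]
let $\mathcal L_i$ be the set of maximizers, and put $S_{i+1}=S_i\setminus\mathcal L_i$. For $s\in\mathcal L_i$ define $\lambda_s^{\PS}=\min_{l\le i}CAR_l$, and let $\lambda^{\PS}=\min_s\lambda^{\PS}_s$.

\begin{theorem}\label{thm:univ}
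\emph{(a)} Under any admissible discipline and any joint distribution of the unit-mean copy sizes, server $s$ is stable if $\lambda<\lambda_s^{\PS}$.

\emph{(b)} If all servers run PS and copies are identical, server $s$ is unstable if $\lambda>\lambda_s^{\PS}$.
\end{theorem}

Proposition~1 of \cite{AAJV} is the case of PS with identical, light-tailed and atomless copies. The new content is part (a). We include part (b) to show that (a) is sharp for every size distribution.

The recursion is a weighted form of the smallest-last ordering of a graph \cite{MB}, and it has the corresponding min--max description.

\begin{lemma}\label{lem:core}
For every $s$, $\displaystyle\lambda_s^{\PS}=\min_{U\ni s}\max_{r\in U}\frac{\mu_r}{p_U(r)}$.
\end{lemma}

The next proposition shows that admissibility is the appropriate hypothesis. Among the disciplines it describes for which all limits $\lim_nf(i,n)$ exist, the conclusion of Theorem~\ref{thm:univ}(a) holds in every system exactly when these limits vanish.

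\begin{proposition}\label{prop:pos}
Suppose that every server holding $n$ copies gives a fraction $f(i,n)$ of its capacity to the $i$th youngest. If $\lim_nf(i,n)=0$ for every $i$, the discipline is admissible. If $\liminf_nf(i,n)>0$ for some $i$, there is an $N$-model with identical copies and $\lambda<\lambda^{\PS}$ in which a server is unstable.
\end{proposition}

\subsection{Limited processor sharing}

Let every server run LPS with a finite limit. Put $\km=\min_sk_s$ and $\theta_s=k_s/\mu_s$. When $M_s\ge k_s$, each copy in service at $s$ is served at rate $1/\theta_s$.

For nonempty $U\subseteq S$, the \emph{saturated $U$-subsystem} contains at time $0$ all jobs $j\ge1$ with $c_j\subseteq U$, ordered by index. Its departure times satisfy
\begin{equation}\label{eq:rec}
D_j=\min_{s\in c_j}\{B_s(j)+\theta_sX_{js}\},\qquad c_j\subseteq U.
\end{equation}
Here, for $s\in U$ and $j\geq1$, $B_s(j)$ is the $k_s$th largest of the $D_i$ with $i<j$ and $s\in c_i\subseteq U$. It is $0$ if there are fewer than $k_s$ of them. Let $Y_n=\min_{s\in U}B_s(n+1)$.

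\begin{lemma}\label{lem:gamma}
Almost surely $Y_n/n$ converges to a constant $\gamma_U\le\min_{s\in U}p_U(s)/\mu_s$.
\end{lemma}

We now define an explicit counterpart of $\gamma_U$. As in Section~\ref{sec:example}, imagine that the copies of a job enter service at fixed offsets $z\in\mathbb R^U$. The copy at $s$ then stays in service for a time
\[
V_s^U(z)=\ind\{s\in C\subseteq U\}\Big(\min_{r\in C}\{z_r+\theta_rX_r\}-z_s\Big)^+ .
\]
Put
\[
H_s^U(z)=\frac{\E V_s^U(z)}{k_s},\qquad \gamma_U^*=\sup_{z\in\mathbb R^U}\min_{s\in U}H_s^U(z),
\]
\[
\lambda_s^{\LPS}=\min_{U\ni s}\frac1{\gamma_U},\qquad\lambda_s^*=\min_{U\ni s}\frac1{\gamma_U^*}.
\]
Let $\lambda^{\LPS}$ and $\lambda^*$ be the minima of these quantities over $s$.

\begin{theorem}\label{thm:lps}
Let every server run LPS with a finite limit, and let the unit-mean copy sizes have any joint distribution.

\emph{(a)} Server $s$ is stable if $\lambda<\lambda_s^{\LPS}$ and unstable if $\lambda>\lambda_s^{\LPS}$.

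\emph{(b)} If $\varepsilon:=(1+\sqrt{2\log K})/\sqrt{\km}<1$, then for every $s$
\[
(1-\varepsilon)\lambda_s^*\le\lambda_s^{\LPS}\le\frac{\lambda_s^*}{1-\varepsilon}.
\]
The same bounds hold between $\lambda^{\LPS}$ and $\lambda^*$. Moreover, for any finite limits,
\begin{equation}\label{eq:star}
\lambda^*=\sup_{z\in\mathbb R^S}\ \min_{s\in S}\ \frac{k_s}{\E\big[\ind\{s\in C\}\big(\min_{r\in C}\{z_r+k_rX_r/\mu_r\}-z_s\big)^+\big]}.
\end{equation}

\emph{(c)} There is a universal constant $\kappa>0$ with the following property. For each $K\ge2$ there is a system with identical copies in which, for every sufficiently large common limit $k$,
\[
\lambda^{\LPS}\ge\Big(1+\kappa\sqrt{(\log K)/k}\Big)\lambda^*.
\]
\end{theorem}

\begin{remark}\label{rem:scale}
Multiplying all limits and offsets by $n$ leaves $H_s^U$ unchanged. Hence $\lambda_s^*$ depends on the limits only through their ratios, and the threshold of server $s$ under the limits $(nk_1,\dots,nk_K)$ converges to $\lambda_s^*$ as $n\to\infty$.
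\end{remark}

\subsection{Particular redundancy structures}\label{sec:part}

Suppose that some $z$ gives $H_s^S(z)=g$ for all $s$. Then $\gamma_S^*\ge g$, while \eqref{eq:star} gives $\lambda^*\ge1/g$. Therefore $\lambda^*=1/g$.

\paragraph{$N$-model.} In Section~\ref{sec:example} this applies with $z=(0,k\log2)$, so $\lambda^*=16/7$.

\paragraph{Redundancy-$d$.} Let the type be uniform over the sets of $d$ servers, with equal capacities $\mu$ and equal limits. Suppose that $m=\E[\min_{s\in C}X_s\mid C]$ does not depend on the type. Taking $z=0$ gives $\lambda^*=K\mu/(dm)$, which is the expression found in \cite{RBB} for the PS fluid model.

\section{When does a sharing limit improve stability}\label{sec:improve}

The benchmark in \cite{AAJV} is Bernoulli routing, which sends each job to one random compatible server. Its threshold is the same under all non-idling disciplines. By Theorem~\ref{thm:univ}(a), whenever $\lambda^{\PS}$ exceeds that threshold, redundancy beats Bernoulli routing under every admissible discipline and every dependence between the copies.

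We now compare LPS with PS. Lemmas~\ref{lem:core} and~\ref{lem:gamma} give $\lambda_s^{\LPS}\ge\lambda_s^{\PS}$. The first corollary says when the difference disappears for large limits.

\begin{corollary}\label{cor:prop}
Let copies be identical and all limits finite.

\emph{(a)} If $k_s/\mu_s$ is the same for all $s$, or if sizes are deterministic, then $\lambda_s^*=\lambda_s^{\PS}$ for all $s$. Hence $\lambda_s^{\PS}\le\lambda_s^{\LPS}\le\lambda_s^{\PS}/(1-\varepsilon)$ when $\varepsilon<1$.

\emph{(b)} If $k_s/\mu_s$ is not the same for all $s$, then for every nondeterministic size distribution there are type probabilities for which $\lambda^*>\lambda^{\PS}$.
\end{corollary}

The second corollary gives the largest possible gain.

\begin{corollary}\label{cor:d}
Let copies be identical and let every type contain at most $d$ servers. If $\lambda>d\lambda^{\PS}$, no discipline makes all servers stable. Conversely, for every $\eta>0$ there is such a system, with arbitrarily large finite limits, in which $\lambda^{\LPS}\ge(d-\eta)\lambda^{\PS}$.
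\end{corollary}

The system in the second statement has $d$ equal servers, and every job is sent to all of them. Under FCFS, and also under PS, these servers duplicate each other's work exactly. With graded limits, each server in effect takes care of one range of sizes. This resembles the TAGS policy of Harchol-Balter \cite{TAGS}, except that the size cutoffs arise from the lags between the queues.

\section{Proof of Theorems~\ref{thm:univ} and~\ref{thm:lps}}\label{sec:proof}

The statements of this section, and the example for Theorem~\ref{thm:lps}(c), are proved in Appendix~\ref{app:B}.

\subsection*{Sufficient stability condition}

An admissible discipline need not be monotone, so the upper-bound system of \cite{AAJV} is not available. We consider instead the set $U$ of servers that fail to be stable. A job with a copy outside $U$ usually leaves quickly, and admissibility keeps such jobs from using the capacity of a congested server. Each server of $U$ must therefore be saturated by the types contained in $U$.

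\begin{proposition}\label{prop:suff}
Fix an admissible discipline and an initial state, and let $U=\{s:\lim_L\av{M_s>L}>0\}$. Then $\lambda p_U(s)\ge\mu_s$ for all $s\in U$.
\end{proposition}

By Lemma~\ref{lem:core}, every $s\in U$ then has $\lambda\ge\lambda_s^{\PS}$. This proves Theorem~\ref{thm:univ}(a). For LPS we apply the same idea to an upper-bound system in which a copy in service always receives rate $1/\theta_s$. The result is the stability half of Theorem~\ref{thm:lps}(a).

\begin{proposition}\label{prop:sufflps}
Under LPS with finite limits, if server $s$ is not stable, then $\lambda\gamma_U\ge1$ for some $U\ni s$.
\end{proposition}

\subsection*{Necessary stability condition}

In both cases below, a burst of arrivals congests $U$, and with positive probability the congestion sustains itself forever.

\begin{proposition}\label{prop:nec}
All servers of a nonempty set $U$ are unstable in each of the following cases.

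\emph{(a)} All servers run PS, copies are identical, and $\lambda p_U(s)>\mu_s$ for all $s\in U$.

\emph{(b)} All servers run LPS with finite limits, and $\lambda\gamma_U>1$.
\end{proposition}

Together with Lemma~\ref{lem:core}, this proves Theorem~\ref{thm:univ}(b) and completes Theorem~\ref{thm:lps}(a).

\subsection*{Evaluation of the saturated subsystems}

We need offsets that bound all the $H_s^U$ from above. They are provided by a duality of Collatz--Wielandt type, cf.\ \cite{GG}. Note that $V_s^U(z)$ is still defined when some coordinates other than $z_s$ equal $+\infty$.

\begin{lemma}\label{lem:dual}
\emph{(a)} If $g>\gamma_U^*$, there is $z\in[0,\infty]^U$, with at least one finite coordinate, such that $H_s^U(z)\le g$ whenever $z_s<\infty$.

\emph{(b)} $\max_U\gamma_U^*=\inf_{z\in\mathbb R^S}\max_{s\in S}H_s^S(z)$.
\end{lemma}

Given offsets, we assign to job $j$ an artificial time $t_j$ and compare $B_s(j)$ with $t_j+z_s$. For an upper bound, the $t_j$ are the Poisson points that pass through one Erlang loss system per server. For a lower bound, we add points whenever an auxiliary queue has fewer than $k_s$ customers. Both auxiliary systems are insensitive, which is why the error does not depend on the size distribution.

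\begin{proposition}\label{prop:eval}
If $\varepsilon<1$, then $(1-\varepsilon)\gamma_U^*\le\gamma_U\le\gamma_U^*/(1-\varepsilon)$ for every nonempty $U$.
\end{proposition}

This gives the bounds in Theorem~\ref{thm:lps}(b), and Lemma~\ref{lem:dual}(b) gives \eqref{eq:star}.

\section{Conclusion}\label{sec:concl}

The threshold found in \cite{AAJV} for PS with identical copies guarantees stability under every admissible discipline, for any joint distribution of unit-mean copies. Under LPS with large finite limits, the true threshold is close to \eqref{eq:star}. For identical copies the two agree when the limits are proportional to the capacities, and otherwise they can differ by a factor close to the number of copies.

Some questions remain. We have not treated an arrival rate equal to the threshold. When some servers have a finite limit and others run PS, we have only the sufficient condition of Theorem~\ref{thm:univ}(a). For small limits, such as FCFS, the threshold of Theorem~\ref{thm:lps}(a) is exact but not explicit. It would also be useful to know which ratios of the limits maximize \eqref{eq:star} in a given system.

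\appendix
\section*{APPENDIX}

Throughout, we set $X_s=0$ for $s\notin C$.

\section{Proofs of Sections~\ref{sec:model}, \ref{sec:stab} and~\ref{sec:improve}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:harris}]
Let $W_j(t)$ be the total remaining size of the copies of job $j$, and $0$ if the job is absent. Let $W=\sum_jW_j$, $\Xi=\sum_sX_s$ and $\mu=\min_s\mu_s$. Between arrivals, $W$ decreases at rate at least $\mu$ while it is positive.

Fix $\eta\in(0,1/2)$ and an integer $L\ge1$ with $\av{N>L}\le\eta$. Let $R_0=0$. Given $R_i$, put $h_i=(LR_i+1)/\mu$ and choose $R_{i+1}\ge R_i+1$ so large that
\[
\lambda h_ie^{\lambda h_i}\,\E(\Xi-R_{i+1}+1)^+\le\eta/L .
\]
Let $E_i(t)$ be the event that $N(t)\le L$, no $W_j(t)$ lies in $(R_i,R_{i+1}]$, and some $W_j(t)$ exceeds $R_{i+1}$. If $N(t)\le L$ and $W(t)>LR_L$, then $E_i(t)$ holds for some $i<L$, by the pigeonhole principle.

Suppose that $E_i(t)$ holds and no job arrives in $(t,t+h_i]$. Then the jobs with $W_j(t)>R_{i+1}$ together lose at least one unit of work in that interval. Otherwise they would all remain, so $W$ would drop by at least $LR_i+1$, of which the other jobs account for at most $LR_i$. Consequently $Q_i=\sum_j(W_j-R_{i+1}+1)^+$ drops by at least $1$ in $(t,t+h_i]$. The total decrease of $Q_i$ is at most $Q_i(0)$ plus its upward jumps. Integrating over $t$ gives
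\[
e^{-\lambda h_i}\av{E_i}\le h_i\lambda\,\E(\Xi-R_{i+1}+1)^+ .
\]
Hence $\av{W>w}\le2\eta$ for $w=LR_L$.

On $\{W(t)\le w\}$ we have $\Pp(N(t+w/\mu)=0\mid\mathcal F_t)\ge e^{-\lambda w/\mu}$. This gives $\av{N=0}>0$. Let $\mathcal N$ be the event that the system never empties. Since $\Pp(\mathcal N\mid\mathcal F_t)\to\ind_{\mathcal N}$, the same bound gives $\Pp(\mathcal N,W(t)\le w)\to0$. So $\Pp(\mathcal N)\le2\eta$, and $\eta$ was arbitrary.

In the Markov case the empty state is therefore an atom that is reached from every state. Its mean holding time is $1/\lambda$. As $\av{N=0}>0$, the renewal--reward theorem shows that its mean return time is finite.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:core}]
Let $s\in\mathcal L_i$. The sets $S_1,\dots,S_i$ contain $s$, so the right-hand side is at most $\lambda_s^{\PS}$. Conversely, given $U\ni s$, let $l\le i$ be the first index with $U\cap\mathcal L_l\ne\emptyset$. Then $U\subseteq S_l$, and any $r\in U\cap\mathcal L_l$ has $\mu_r/p_U(r)\ge\mu_r/p_{S_l}(r)=CAR_l\ge\lambda_s^{\PS}$.
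\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:pos}]
Set $f(i,n)=0$ for $i>n$. The first claim follows by dominated convergence from
\[
y_{s,h}\ind\{M_s>L\}\le\mu_s\min\Big(1,\sum_{i\le A_h}\sup_{n>L}f(i,n)\Big).
\]

For the second, take unit sizes, $\lambda=2$, $p_{\{2\}}=p_{\{1,2\}}=1/2$, $\mu_1=2$ and $\mu_2=1+\eta$ with $0<\eta<1$. Then $\lambda^{\PS}=2+2\eta>\lambda$. Choose $n_0\ge i$ and $f_0>0$ with $f(i,n)\ge f_0$ for all $n\ge n_0$. With a probability $q>0$ that does not depend on $\eta$, exactly $n_0$ jobs arrive in $(t,t+1/4]$, all of type $\{1,2\}$, and none arrives in $(t+1/4,t+1/2]$. None of these jobs can leave before $t+1/2$, so server 2 gives them at least $f_0/4$ units of work. By the law of large numbers, server 2 works on type $\{1,2\}$ at a long-run rate of at least $qf_0/2$. If $\eta<qf_0/2$, the rate left for type $\{2\}$ is below $1$. That type brings unit jobs at rate $1$, so server 2 is unstable.
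\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gamma}]
An \emph{array} $v$ on $U$ consists of a sorted list of $k_s$ numbers for each $s\in U$. Let $b_s(v)$ be the smallest entry of list $s$. Define a map $F_j^U$ on arrays as follows. It is the identity if $c_j\not\subseteq U$. Otherwise it computes $D=\min_{s\in c_j}\{b_s(v)+\theta_sX_{js}\}$, replaces $b_s(v)$ by $\max(b_s(v),D)$ for each $s\in c_j$, and sorts the lists again. This map is entrywise nondecreasing, and $F_j^U(v+x)=F_j^U(v)+x$ for $x\in\mathbb R$.

Let $\hat v(n)=F_n^U\circ\dots\circ F_1^U(0)$. Then $B_s(n+1)=b_s(\hat v(n))$, so $Y_n$ is the smallest entry of $\hat v(n)$. Let $Y_{m,n}$ be the smallest entry of $F_n^U\circ\dots\circ F_{m+1}^U(0)$. The two properties of $F_j^U$ give $Y_{l,n}\ge Y_{l,m}+Y_{m,n}$. Job $j$ increases the sum of list $s$ by at most $\theta_sX_{js}\ind\{s\in c_j\subseteq U\}$, so $0\le\E Y_n\le np_U(s)/\mu_s$. Kingman's subadditive ergodic theorem \cite{Kingman}, applied to $-Y_{m,n}$, finishes the proof.
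\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:prop}]
Since $V_s^U(z)\le\theta_sX\ind\{s\in C\subseteq U\}$, we always have $H_s^U(z)\le p_U(s)/\mu_s$. Take $z_s=-\theta_s$, so that $z_s+\theta_sX=\theta_s(X-1)$. In case (a) this value does not depend on $s$, and equality holds for all $s\in U$. Thus $\gamma_U^*=\min_{s\in U}p_U(s)/\mu_s$, and Lemma~\ref{lem:core} applies.

For (b), say $\theta_1>\theta_2$. Use only the types $\{1\}$, $\{2\}$ and $\{1,2\}$, with positive probabilities such that $p_S(1)/\mu_1=p_S(2)/\mu_2=:g$. Then $\lambda^{\PS}=1/g$. With the same $z$, a shared job has $V_1^S(z)<\theta_1X$ if $X>1$, and $V_2^S(z)<\theta_2X$ if $X<1$. Both events have positive probability. So $\max_sH_s^S(z)<g$, and \eqref{eq:star} gives $\lambda^*>1/g$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:d}]
By Lemma~\ref{lem:core}, some nonempty $U$ satisfies $\mu_s\le\lambda^{\PS}p_U(s)$ for all $s\in U$. Summing gives $\sum_{s\in U}\mu_s\le d\lambda^{\PS}\Pp(C\subseteq U)$. A job with $c_j\subseteq U$ needs at least $X_j$ units of work from $U$. If $\lambda>d\lambda^{\PS}$, this demand exceeds the capacity of $U$, so the system is almost surely nonempty from some time on. By Lemma~\ref{lem:harris}, not all servers are stable.

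For the converse, let $K=d$, $\mu_s=1$ and $p_S=1$, so that $\lambda^{\PS}=1$. Fix an integer $R\ge2$. Let $X$ take the value $x_i=bR^i$ with probability $1/(dx_i)$, $i=1,\dots,d$, where $b$ makes these probabilities sum to one. Take $k_s=nR^{d-s}$. Then $\Delta=\theta_sx_s$ does not depend on $s$, and we put $z_s=s\Delta$. A job of size $x_i$ has $\min_r\{z_r+\theta_rx_i\}\le(i+1)\Delta$, hence $V_s^S(z)/k_s\le(i+1-s)^+x_s$. Therefore
\[
H_s^S(z)\le\frac1d\sum_{i\ge s}(i+1-s)R^{s-i}\le\frac1{d(1-1/R)^2}.
\]
By \eqref{eq:star}, $\lambda^*\ge d(1-1/R)^2$. Take $R$ large, then $n$ large, and use Remark~\ref{rem:scale}.
\end{proof}

\section{Proofs of Section~\ref{sec:proof}}\label{app:B}

\subsection*{Sufficient stability condition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:suff}]
Suppose that some $s\in U$ has $\mu_s-\lambda p_U(s)=3\delta>0$. Call a job \emph{foreign} if its type is not contained in $U$, and let $N^f(t)$ be the number of foreign jobs present. Since $N^f\le\sum_{r\notin U}M_r$, we have $\av{N^f>m}\to0$ as $m\to\infty$.

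\emph{Step 1: few foreign jobs stay long.} Let $n_h(T)$ count the foreign jobs that arrive in $(0,T]$ and stay for a time at least $h$. Each of them is counted by both $N^f$ and $A_h$ for $h$ time units. Hence
\[
h\,n_h(T)\le\int_0^{T+h}\min(N^f,A_h)\,dt\le\int_0^{T+h}\big(\sqrt h+A_h\ind\{N^f>\sqrt h\}\big)\,dt .
\]
By the Cauchy--Schwarz inequality,
\[
\nu(h):=\limsup_{T\to\infty}\frac{\E n_h(T)}T\le\frac1{\sqrt h}+\Big(\lambda^2+\frac\lambda h\Big)^{1/2}\av{N^f>\sqrt h}^{1/2},
\]
and this tends to $0$ as $h\to\infty$.

\emph{Step 2: little capacity goes to exceptional copies.} Call a copy at $s$ \emph{ordinary} if its job arrived after time $0$ and is not foreign, and if its size is at most $R$. Let $\omega(t)$ be the rate at which $s$ serves the other copies, multiplied by $\ind\{M_s(t)>L\}$. Each of those other copies is of one of four kinds: it is initial; it is larger than $R$; it has size at most $R$ and its job is counted in Step 1; or its job stays for less than $h$. The initial copies hold a finite amount of work, so
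\[
\av\omega\le\lambda\E[X_s\ind\{X_s>R\}]+R\,\nu(h)+\av{y_{s,h}\ind\{M_s>L\}}.
\]
Given $\eta>0$, choose $R$, then $h$, then an integer $L\ge M_s(0)$, so that $\av\omega\le\eta$.

\emph{Step 3: excursions above $L$.} Let $M_s(t)>L$, and let $u$ be the start of the maximal interval containing $t$ on which $M_s>L$. Then $M_s(u)=L+1$. Let $I(u,t)$ be the total size of the copies that non-foreign jobs bring to $s$ during $(u,t]$. The server does not idle, so
\[
\mu_s(t-u)\le(L+1)R+I(u,t)+\int_u^t\omega .
\]
For any $\ell\ge(L+1)R/\delta$, at least one of the following must therefore hold:
\begin{enumerate}
\item[(i)] $t-u\le\ell$, and hence $M_s(t)\le L+1+A_\ell(t)$;
\item[(ii)] $t-u>\ell$ and $I(u,t)>(\lambda p_U(s)+\delta)(t-u)$;
\item[(iii)] $\int_u^t\omega\ge\delta(t-u)$.
\end{enumerate}
By time reversal, the probability of (ii) is at most $\beta(\ell)=\Pp(\sup_{x\ge\ell}I(0,x)/x>\lambda p_U(s)+\delta)$. This tends to $0$ as $\ell\to\infty$, by the strong law of large numbers.

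Within one excursion, let $t'$ be the supremum of the times $t\le T$ satisfying (iii). These times have measure at most $t'-u\le\delta^{-1}\int_u^{t'}\omega$. Summing over excursions, (iii) holds on a subset of $[0,T]$ of measure at most $\delta^{-1}\int_0^T\omega$. Thus, for $L'>L$,
\[
\av{M_s>L'}\le\av{A_\ell>L'-L-1}+\beta(\ell)+\eta/\delta .
\]
Let $L'\to\infty$, then $\ell\to\infty$, then $\eta\to0$. We obtain $s\notin U$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sufflps}]
We use the arrays and maps from the proof of Lemma~\ref{lem:gamma}.

\emph{Step 1: an upper-bound system.} Define an array $v(t)$ on $S$ as follows. Between arrivals, each entry $x$ is raised to $\max(x,t)$. At an arrival, $v(a_j)=F_j^S(v(a_j-))$. The array $v(0)$ is obtained from $0$ by applying the maps of the initial jobs, oldest first, with their residual sizes. Let $D_j^{UB}$ be the value $D$ computed for job $j$. Then $b_s(v(t))$ is the maximum of $t$ and the $k_s$th largest $D_i^{UB}$ among the jobs with $s\in c_i$ that have arrived by time $t$.

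In the LPS system, job $j$ leaves by time $D_j^{UB}$. Indeed, suppose that this holds for the older jobs, and let $v$ be the array to which $F_j^S$ is applied. For $s\in c_j$, fewer than $k_s$ older jobs are at $s$ from time $b_s(v)$ on. From then on job $j$, while present, is served there at rate at least $1/\theta_s$.

Put $w_s(t)=b_s(v(t))-t\ge0$. If $w_s(t-h)\le h$, then $M_s(t)\le k_s+A_h(t)$. So $s$ is stable if the family $(w_s(t))_{t\ge0}$ is tight. The dynamics are nonexpansive in the supremum norm, so the initial state changes $w_s$ by at most a constant. We may therefore take $v(0)=0$.

\emph{Step 2: a dichotomy.} Extend the input to the whole line, and start the array at time $-T$ with all entries equal to $-T$. By monotonicity, the resulting $w_s(t)$ increases with $T$ to a stationary limit $w_s^\infty(t)\in[0,\infty]$. Since $t+w_s^\infty(t)$ is nondecreasing, the event $\{w_s^\infty(0)=\infty\}$ is shift-invariant up to null sets. It thus has probability $0$ or $1$. Let $U$ be the set of servers for which it has probability $1$. For the system started at time $0$, it follows that $w_s(t)\to\infty$ in probability if $s\in U$, and that $(w_s(t))$ is tight otherwise. Every server that is not stable lies in $U$. It remains to show that $\lambda\gamma_U\ge1$ if $U\ne\emptyset$.

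\emph{Step 3: comparison with the saturated subsystem.} Let $n(t)$ be the number of arrivals in $(0,t]$. With $\max\emptyset=0$, define
\[
e_j=\ind\{c_j\not\subseteq U\}\max_{s\in c_j\cap U}\Big(\min_{r\in c_j}\{w_r(a_j-)+\theta_rX_{jr}\}-w_s(a_j-)\Big)^+,
\]
\[
\mathcal E(t)=\int_0^t\ind\{\min_{s\in U}w_s(u)=0\}\,du+\sum_{j\le n(t)}e_j .
\]
The restriction of $v(t)$ to $U$ is entrywise at most $\hat v(n(t))+\mathcal E(t)$. To see this, note that between arrivals an entry of list $s$ moves only while $w_s=0$, and then at unit speed. An arrival with $c_j\subseteq U$ applies $F_j^U$ to both arrays. Any other arrival raises each entry on $U$ by at most $e_j$. Comparing smallest entries gives
\begin{equation}\label{eq:cmp}
t\le Y_{n(t)}+\mathcal E(t).
\end{equation}

By the compensation formula, $\E\sum_{j\le n(t)}e_j=\lambda\int_0^t\E e(u)\,du$, where $e(u)$ is defined like $e_j$ from $w(u)$ and an independent mark. We have $e(u)\le\max_s\theta_sX_s$. Also $e(u)\to0$ in probability, because a type not contained in $U$ includes a server with tight $w_r$, whereas $w_s\to\infty$ on $U$. The integral in $\mathcal E(t)$ has mean $o(t)$ as well. Hence $\E\,\mathcal E(t)=o(t)$. Dividing \eqref{eq:cmp} by $t$ gives $1\le\lambda\gamma_U$.
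\end{proof}

\subsection*{Necessary stability condition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nec}]
In both cases $p_U(s)>0$ for all $s\in U$; in case (b) this follows from Lemma~\ref{lem:gamma}. For each $s\in U$ we construct a continuous nondecreasing function $f_s\geq0$, and a process $G_s$ determined by the input after time $1$, with two properties.
\begin{enumerate}
\item[(P1)] Almost surely $\liminf_tG_s(t)/t>\limsup_tf_s(t)/t$.
\item[(P2)] Whatever the state at time $1$, if $M_r\ge f_r$ on $[1,t)$ for all $r\in U$, then $M_s(t)\ge G_s(t)$.
\end{enumerate}

\emph{Case (a).} The computation is that of an overloaded PS queue \cite{JMR}. Let $f_s(t)=\eta\mu_st$ and
\[
G_s(t)=\#\{j:s\in c_j\subseteq U,\ 1<a_j\le t<a_je^{\eta X_j}\}.
\]
Under the hypothesis of (P2), each copy of such a job has received at most $\eta^{-1}\log(t/a_j)<X_j$ units of work by time $t$. This gives (P2). The process $G_s$ is the difference of two Poisson counting processes, with points $a_j$ and $a_je^{\eta X_j}$. By the strong law for each,
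\[
G_s(t)/t\to\lambda\E\big[\ind\{s\in C\subseteq U\}(1-e^{-\eta X})\big].
\]
Divided by $\eta$, this limit tends to $\lambda p_U(s)>\mu_s$ as $\eta\downarrow0$. So (P1) holds for small $\eta$.

\emph{Case (b).} Let $f_s=k_s$. Number the jobs that arrive after time $1$ as $1,2,\dots$, apply \eqref{eq:rec} to them, and put
\[
G_s(t)=\#\{j:s\in c_j\subseteq U,\ a_j\le t<D_j\}.
\]
Since $D_j\ge Y_{j-1}$, we have $\liminf_tG_s(t)/t\ge p_U(s)(\lambda-1/\gamma_U)>0$. This is (P1).

For (P2), we show by induction that if a job $j$ with $c_j\subseteq U$ actually leaves at a time $D_j'\le t$, then $D_j\le D_j'$. Let the job be finished by server $r$, where it entered service at time $b$. That server holds at least $k_r$ copies on $[1,t)$, so $D_j'=b+\theta_rX_{jr}$. At time $b$, fewer than $k_r$ older jobs are at $r$. Every other $i<j$ with $r\in c_i\subseteq U$ has $D_i\le D_i'\le b$. Hence $B_r(j)\le b$ and $D_j\le D_j'$.

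\emph{Conclusion.} By (P1), there is $t_1>1$ such that, with positive probability, the inequalities in (P1) hold and $G_s(t)>f_s(t)$ for all $t\ge t_1$ and $s\in U$. Call this event $E_1$. Choose $x>0$ such that, for each $s\in U$, a job has positive probability of satisfying $s\in C\subseteq U$ and $\min_{r\in C}X_r\ge x$. Let $E_0$ be the event that, for each $s\in U$, at least $f_s(t_1)+t_1\sum_r\mu_r/x$ such jobs arrive in $(0,1]$. It has positive probability and is independent of $E_1$. At most $t_1\sum_r\mu_r/x$ of these jobs can leave by time $t_1$.

Work on $E_0\cap E_1$, with any state at time $0$. Let $\sigma$ be the infimum of the times $t\ge1$ at which $M_s(t)<f_s(t)$ for some $s\in U$. Then $\sigma\ge t_1$. If $\sigma$ were finite, (P2) would give $M_s(\sigma)\ge G_s(\sigma)>f_s(\sigma)$ for all $s\in U$, contradicting right-continuity. So $M_s\ge G_s$ on $[1,\infty)$, and $\liminf_tM_s(t)/t>0$. Finally, by ergodicity, almost surely the input seen from some integer time lies in $E_0\cap E_1$. The argument applies from that time.
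\end{proof}

\subsection*{Evaluation of the saturated subsystems}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
The function $H_s^U$ is continuous. It depends only on the differences $z_r-z_s$ and is nondecreasing in them. The limits below follow by dominated convergence, since $V_s^U\le\theta_sX_s$.

Fix $U$ and $g$. By Brouwer's theorem, the map that sends $z$ to the projection of $(z_s+H_s^U(z)-g)_{s\in U}$ onto $[0,n]^U$ has a fixed point $z^n$. It satisfies
\[
z_s^n<n\ \Rightarrow\ H_s^U(z^n)\le g,\qquad z_s^n>0\ \Rightarrow\ H_s^U(z^n)\ge g .
\]

(a) As $g>\gamma_U^*$, each $z^n$ has a zero coordinate. Let $z\in[0,\infty]^U$ be a subsequential limit, which then has a zero coordinate too. If $z_s<\infty$, then $z_s^n<n$ eventually along the subsequence, so $H_s^U(z)\le g$.

(b) Let $z\in\mathbb R^S$ and $z'\in\mathbb R^U$, and let $s\in U$ maximize $z_s'-z_s$. Then $z_r'-z_s'\le z_r-z_s$ for all $r\in U$, so $H_s^U(z')\le H_s^S(z)$. This proves ``$\le$''.

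For the reverse inequality, let $g>\max_U\gamma_U^*$ and take the fixed points $z^n$ for the full set $S$. It suffices to find $n$ with $\max_sz_s^n<n$. If there is none, then $z^n-n$ has a subsequential limit $z\in[-\infty,0]^S$ whose set $U$ of finite coordinates is nonempty. For $s\in U$ we have $z_s^n>0$ eventually, and $H_s^S(z^n)\to H_s^U(z|_U)$. Thus $\gamma_U^*\ge g$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:eval}]
We use the following insensitivity result. Consider an infinite-server queue, started empty, with i.i.d.\ holding times of mean $m<\infty$. Customers arrive at rate $\alpha(n)$ when $n$ are present, where $\alpha$ is bounded. Then the long-run fraction of time with $n$ customers is almost surely
\begin{equation}\label{eq:ins}
\pi(n)\ \propto\ \alpha(0)\cdots\alpha(n-1)\,m^n/n!\,.
\end{equation}
The stationary law is given in \cite{Zachary}, and time averages converge by regeneration at the empty state. Holding times equal to zero can be removed by thinning, which does not change $\alpha(n)m$. The points of any Poisson stream that drives the queue see the same fractions \cite{Wolff}.

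Let $\delta=\sqrt{2(\log K)/\km}$, so that $\varepsilon=\delta+\km^{-1/2}$. Let $n\ge\km$ be an integer and let $\Pi$ be Poisson with mean $xn$. Stirling's bound gives $\Pp(\Pi=n)\le(2\pi n)^{-1/2}e^{-n(x-1-\log x)}$. We have $x-1-\log x\ge\delta^2/2$ if $x\le1-\delta$ or $x\ge1/(1-\delta)$. Since $n$ is a median of the Poisson law with mean $n$, it follows that
\begin{align}
\Pp(\Pi=n\mid\Pi\le n)&\le\frac1{K\sqrt{\km}}\qquad\text{if }x\le1-\delta,\label{eq:p1}\\
\Pp(\Pi=n\mid\Pi\ge n)&\le\frac1{K\sqrt{\km}}\qquad\text{if }x\ge1/(1-\delta).\label{eq:p2}
\end{align}

In both halves of the proof we start from auxiliary Poisson points with i.i.d.\ marks, and retain an infinite subsequence $t_1<t_2<\cdots$. Whether a point is retained will depend only on the unmarked points and on the marks of earlier points. The retained marks are therefore i.i.d.\ with the original law, and we use them in \eqref{eq:rec}. We write $V_{js}$ for the value of $V_s^U(z)$ at the $j$th retained mark.

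\emph{Upper bound.} Let $g>\gamma_U^*$, take $z$ from Lemma~\ref{lem:dual}(a), and let the points have rate $\nu=(1-\delta)/g$. For each $s$ with $z_s<\infty$, offer all points to a separate loss system with $k_s$ lines and holding times $V_s^U(z)$. Its offered load is $\nu k_sH_s^U(z)\le(1-\delta)k_s$. Retain a point if it finds none of these systems full. By \eqref{eq:ins} and \eqref{eq:p1},
\[
\liminf_j\,j/t_j\ge\nu(1-\km^{-1/2})\ge(1-\varepsilon)/g .
\]

We claim that $B_s(j)\le t_j+z_s$ for all $j$ and $s\in U$. Suppose that this holds for all $i<j$, and let $z_s<\infty$. For $i<j$ with $s\in c_i\subseteq U$,
\[
D_i\le t_i+\min_{r\in c_i}\{z_r+\theta_rX_{ir}\}\le t_i+z_s+V_{is}.
\]
So if $D_i>t_j+z_s$, point $i$ still occupies loss system $s$ at time $t_j$. There are fewer than $k_s$ such $i$, and $t_j+z_s\ge0$. The claim follows. Hence $Y_{j-1}\le t_j+\min_sz_s$, and $\gamma_U\le g/(1-\varepsilon)$. Now let $g\downarrow\gamma_U^*$.

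\emph{Lower bound.} Let $z\in\mathbb R^U$ satisfy $g:=\min_sH_s^U(z)>0$; if there is no such $z$, there is nothing to prove. After a translation, $z\le0$. Take a common Poisson stream of rate $\nu=1/((1-\delta)g)$, and for each $s\in U$ a private stream of rate $\omega$, all independent. Attach to $s$ an infinite-server queue with holding times $V_s^U(z)$. It admits every common point, and it admits a point of its private stream if it holds fewer than $k_s$ customers. Retain the common points and the admitted private points.

Let $\pi_s$ be the long-run fraction of time during which queue $s$ holds fewer than $k_s$ customers. The retained points have rate $\nu+\omega\sum_s\pi_s$. Put $\rho_s=\nu k_sH_s^U(z)\ge k_s/(1-\delta)$. By \eqref{eq:ins}, state $n$ of queue $s$ has weight proportional to
\[
\frac{\rho_s^n}{n!}\Big(\frac\nu{\nu+\omega}\Big)^{(k_s-n)^+}.
\]
Let $\Pi_s$ be Poisson with mean $\rho_s$. As $\omega\to\infty$ we get $\pi_s\to0$ and, by \eqref{eq:p2},
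\begin{equation}\label{eq:inj}
\omega\pi_s\ \to\ \nu\,\frac{k_s}{\rho_s}\,\Pp(\Pi_s=k_s\mid\Pi_s\ge k_s)\le\frac\nu{K\sqrt{\km}} .
\end{equation}

Call a time \emph{good} if every queue $s$ holds at least $k_s$ customers. Let $\tau(t)$ be the measure of the good times in $[0,t]$. We claim that $B_s(j)\ge\tau(t_j)+z_s$ for all $j$ and $s\in U$. This is clear if $\tau(t_j)=0$. Otherwise, suppose that it holds for all $i<j$, and let $u<t_j$ be good. At least $k_s$ indices $i<j$ satisfy $t_i\le u<t_i+V_{is}$. For these, $V_{is}>0$, so $s\in c_i\subseteq U$ and
\[
D_i\ge\tau(t_i)+\min_{r\in c_i}\{z_r+\theta_rX_{ir}\}=\tau(t_i)+z_s+V_{is}\ge\tau(u)+z_s .
\]
Thus $B_s(j)\ge\tau(u)+z_s$. Taking the supremum over good $u<t_j$ proves the claim. Therefore
\[
\gamma_U\ge\liminf_j\frac{\tau(t_j)}j\ge\frac{1-\sum_s\pi_s}{\nu+\omega\sum_s\pi_s}.
\]
Let $\omega\to\infty$ and use \eqref{eq:inj}. This gives $\gamma_U\ge(1-\delta)g/(1+\km^{-1/2})\ge(1-\varepsilon)g$. Taking the supremum over $z$ completes the proof.
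\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lps}(c)]
Take unit capacities, unit sizes and a common limit $k$. Let each of the \emph{dedicated} types $\{1\},\dots,\{K\}$, and the type $S$, have probability $q=1/(K+1)$. By Corollary~\ref{cor:prop}(a), $\lambda^*=\lambda^{\PS}=1/(2q)$. For $U\ne S$, Lemma~\ref{lem:gamma} gives $1/\gamma_U\ge2\lambda^*$. It remains to bound $\gamma_S$.

The saturated system runs in rounds of length $k$. In each round every server takes its $k$ oldest copies, and all the jobs concerned leave at the end of the round. Let $m_r$ be the largest index served in the first $r$ rounds, with $m_0=0$. It is a stopping time for the sequence of types. After round $r$, all type-$S$ jobs of index at most $m_r$ have left. Let $Q_s$ be the minimum of $k$ and the number of remaining type-$\{s\}$ jobs of index at most $m_r$. At least one $Q_s$ is zero. Put $\bar Q=K^{-1}\sum_sQ_s$.

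Let $m_r+T_s(l)$ be the index of the $l$th job after $m_r$ that is compatible with $s$, with $T_s(0)=0$. Let $J_r$ be the number of dedicated jobs that leave in round $r+1$. Write $\E_r$ for expectation given the types up to $m_r$. We have $m_{r+1}-m_r=\max_sT_s(k-Q_s)$ and $\E_rT_s(l)=l/(2q)$. A job compatible with $s$ is dedicated with probability $1/2$. Hence
\begin{equation}\label{eq:round}
2q\,\E_r(m_{r+1}-m_r)\ge k,\qquad\frac2K\,\E_rJ_r=k+\bar Q .
\end{equation}

Let $n=\lfloor K/2\rfloor+1\geq2$, and let $\xi=2^{-1/2}\E\max_{s\le n}Z_s$ for independent standard normal variables $Z_s$. Then $\xi$ is at least a universal multiple of $\sqrt{\log K}$. By the multivariate central limit theorem for first-passage times, the vector $(2qT_s(l)-l)_{s\le n}/\sqrt l$ converges as $l\to\infty$ to a centered Gaussian vector whose pairwise differences have variance $1$. The expected maximum of that vector is $\xi$. Second moments are bounded, so
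\[
2q\,\E_r\max_{s\le n}T_s(l)=l+(\xi+o(1))\sqrt l .
\]

Put $\beta=\xi\sqrt k/4$. If $\bar Q<\beta$, then at least $n$ servers have $Q_s\le2\beta$. By symmetry and the last display with $l=k-\lfloor2\beta\rfloor$, the first bound in \eqref{eq:round} then improves to $k+\beta$, once $k$ is large. So in every state
\[
2q\,\E_r(m_{r+1}-m_r)+\frac2K\,\E_rJ_r\ge2k+\beta .
\]
The dedicated jobs that leave in the first $r$ rounds have indices at most $m_r$. By Wald's identity their mean number is at most $Kq\,\E m_r$. Summing over the rounds gives $4q\,\E m_r\ge r(2k+\beta)$.

On the other hand, $Y_{m_r-1}\le D_{m_r}\le rk$, so $\gamma_S\limsup_rm_r/r\le k$ almost surely. The sequence $m_r/r$ is bounded in $L^2$, since each increment of $m_r$ is at most $\max_sT_s(k)$. Therefore $\gamma_S\limsup_r\E m_r/r\le k$, and
\[
\frac1{\gamma_S}\ge\frac1{2q}\Big(1+\frac\beta{2k}\Big)=\lambda^*\Big(1+\frac\xi{8\sqrt k}\Big).\qedhere
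\]
\end{proof}

\end{document}
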